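\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ttrue}{\mathit{tt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\title{Minimal distinguishing Hennessy-Milner formulas\\ are NP-hard to compute, by counting actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Martens and Groote proved that it is NP-hard to find a smallest Hennessy-Milner formula distinguishing two states of a finite LTS, and NP-complete to decide whether a short trace distinguishes them. We derive both results from one reduction and one short induction: the actions that occur in any distinguishing formula must contain a vertex cover of a given graph. As in the original theorem, the set of actions is part of the input. The argument applies unchanged to formulas with sharing, and shows that minimal size is NP-hard to approximate within any constant factor, even if all paths have length at most two. We also give a short proof that a shared formula of minimal modal depth, and subject to that of minimal negation depth, is computable in polynomial time.
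\end{abstract}

\section{Introduction}
A formula of Hennessy-Milner Logic (HML)~\cite{HM} that holds in exactly one of two states explains why these states are not bisimilar. Cleaveland~\cite{Cleaveland} showed how to compute such a \emph{distinguishing formula} efficiently. An explanation is most useful when it is short, so one would like to compute a smallest one.

Martens and Groote~\cite{MG} proved that this is NP-hard, and that the existence of a short distinguishing trace is NP-complete. They reduce from CNF-SAT, with a construction that they relate to Hunt's work on acyclic automata. For the result on traces they determine the trace sets of three kinds of components. For arbitrary formulas they then bound the depth from below using $k$-bisimilarity, rewrite a small formula to a chain of possibly negated modalities, and identify the actions in this chain with a lemma on the traces of formulas.

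In this work we prove the same results without analysing the shape of a distinguishing formula. We only ask which actions occur in it. From a graph we build an LTS with one action for each vertex. If a formula mentions neither endpoint of some edge, then the two given states agree on it. So the actions of a distinguishing formula contain a vertex cover. Conversely, a small cover, listed in any order after one initial action, is a distinguishing trace. This is the whole proof. It needs no depth bound and no normal form, and sharing of subformulas makes no difference to it. It also yields hardness, and hardness of approximation, for systems whose paths have length at most two.

The ingredients have precedents. Giving one state all the branches of the other, plus one extra branch, is close to the construction in~\cite{MG}. Funk, Jung and Voellmer~\cite[Proposition~1]{FJV} use exactly this layout to reduce hitting set to the fitting of description logic concepts, with a branch for every set and an extra branch for the empty set. They too pass from a hitting set to a path formula, to an arbitrary formula, and back. They encode elements by positions along a path, and must show that a smallest concept can be brought into a particular form. In return they obtain hardness over a fixed signature, which we do not claim. Reading a hitting set off the letters of a formula is an argument of Mascle, Fijalkow and Lagarde~\cite[Theorem~2]{MFL}, who apply it to negation-free LTL formulas separating sets of words. Our contribution is an LTS on which this argument works for full HML and a single pair of states, and settles the trace problem at the same time.

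The paper is organised as follows. Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:hard} contains the proof of the main theorem. Section~\ref{sec:alg}, on which that proof does not depend, gives a short proof of the tractability result of~\cite{MG}, and uses it to place the problem for shared formulas in NP.

\section{Preliminaries}\label{sec:prelims}
We write $[i,j]$ for the set $\{i,i+1,\dots,j\}$.

\subsection{LTSs \& Hennessy-Milner logic}
A \emph{labelled transition system} (LTS) $L=(S,\Act,\to)$ consists of finite sets $S$ of states and $\Act$ of actions, and a relation ${\to}\subseteq S\times\Act\times S$. If $u\step{b}u'$, then $u'$ is a \emph{$b$-derivative} of $u$. HML formulas are given by
\[
\phi ::= \ttrue \mid \dia{b}\phi \mid \neg\phi \mid \phi\wedge\phi \qquad (b\in\Act).
\]
Every state satisfies $\ttrue$, a state satisfies $\dia{b}\phi$ iff one of its $b$-derivatives satisfies $\phi$, and $\neg$ and $\wedge$ have their Boolean meaning. The empty conjunction is $\ttrue$. A formula \emph{distinguishes} two states if it holds in exactly one of them. Otherwise the states \emph{agree} on it. A \emph{trace-formula} has the form $\dia{b_1}\cdots\dia{b_r}\ttrue$. It holds in $u$ iff there is a path from $u$ labelled $b_1\cdots b_r$.

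\subsection{Metrics \& representation}
We use the metrics of~\cite{MG}. The \emph{size} of a formula is its number of modalities $\dia{b}$. Its \emph{observation-depth} and \emph{negation-depth} are the largest numbers of nested modalities and of nested negations. The set $\F_i$ contains the formulas of observation-depth at most $i$, and $\F_i^m$ contains those among them of negation-depth at most $m$.

A \emph{shared formula} is a formula represented as a directed acyclic graph, and its size is the number of nodes that are modalities. The states satisfying a formula, shared or not, can be computed bottom-up in polynomial time.

We need bisimilarity only through the following standard fact. It combines the Hennessy-Milner theorem~\cite{HM} with the observation that the equivalences approximating bisimilarity stabilise within $|S|$ steps.

\begin{fact}\label{fact:hm}
Two states are not bisimilar iff they are not $|S|$-bisimilar, iff some formula in $\F_{|S|}$ distinguishes them.
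\end{fact}

\section{NP-hardness results}\label{sec:hard}
We consider the decision problems of~\cite{MG}. The input is an LTS $L=(S,\Act,\to)$, two non-bisimilar states $s,t\in S$, and a number $l$.
\begin{description}
\item[\textit{TRACE-DIST}:] Does a trace-formula in $\F_{|S|}$ distinguish $s$ and $t$?
\item[\textit{MIN-DIST}:] Does a formula in $\F_{|S|}$ of size at most $l$ distinguish $s$ and $t$?
\item[\textit{SHARED-DIST}:] The same question as \textit{MIN-DIST}, for shared formulas.
\end{description}

\subsection{Reduction}
Let $G=(V,E)$, where $V$ is a finite set of \emph{vertices} and $E$ is a set of non-empty subsets of $V$, called \emph{edges}. A \emph{cover} is a set of vertices that meets every edge. Given $G$ and $k\in[1,|V|]$, it is NP-complete to decide whether there is a cover with at most $k$ vertices, already if all edges have two elements~\cite{Karp}.

\begin{definition}\label{def:lts}
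The LTS $L_{G,k}$ has the actions $V\cup\{a\}$, where $a\notin V$. Its states are $s$, $t$ and the pairs $(e,j)$ with $e\in E\cup\{\emptyset\}$ and $j\in[0,k]$. Its transitions are
\[
\begin{array}{r@{\;}c@{\;}l@{\qquad}l}
(e,j) &\step{v}& (e,j-1) & \text{for } e\in E\cup\{\emptyset\},\ j\in[1,k] \text{ and } v\in V\setminus e,\\
s &\step{a}& (e,k) & \text{for } e\in E\cup\{\emptyset\},\\
t &\step{a}& (e,k) & \text{for } e\in E.
\end{array}
\]
\end{definition}

So each edge has a chain of $k$ steps that refuses the vertices of that edge. Only $s$ can enter the chain of $\emptyset$, which refuses no vertex. Figure~\ref{fig:lts} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (s) at (0,0.7) {$s$};
\node (t) at (0,-1.3) {$t$};
\node (o2) at (3,1.3) {$(\emptyset,2)$};
\node (o1) at (6,1.3) {$(\emptyset,1)$};
\node (o0) at (9,1.3) {$(\emptyset,0)$};
\node (e2) at (3,0) {$(e,2)$};
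\node (e1) at (6,0) {$(e,1)$};
\node (e0) at (9,0) {$(e,0)$};
\node (f2) at (3,-1.3) {$(f,2)$};
\node (f1) at (6,-1.3) {$(f,1)$};
\node (f0) at (9,-1.3) {$(f,0)$};
\path[->]
(s) edge node[above] {$a$} (o2)
(s) edge node[above] {$a$} (e2)
(s) edge node[below,pos=0.3] {$a$} (f2)
(t) edge node[above,pos=0.3] {$a$} (e2)
(t) edge node[below] {$a$} (f2)
(o2) edge node[above] {$x,y,z$} (o1)
(o1) edge node[above] {$x,y,z$} (o0)
(e2) edge node[above] {$z$} (e1)
(e1) edge node[above] {$z$} (e0)
(f2) edge node[above] {$x$} (f1)
(f1) edge node[above] {$x$} (f0);
\end{tikzpicture}
\caption{The LTS $L_{G,2}$ for the graph with edges $e=\{x,y\}$ and $f=\{y,z\}$. The covers $\{y\}$ and $\{x,z\}$ give the distinguishing traces $ay$ and $axz$.}
\label{fig:lts}
\end{figure}

The next lemma is the only step that reasons about arbitrary formulas.

\begin{lemma}\label{lem:key}
A formula that distinguishes $s$ and $t$ in $L_{G,k}$ contains the action $a$ and a vertex of every edge.
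\end{lemma}
\begin{proof}
The states $s$ and $t$ have only $a$-transitions, so they agree on every formula without $a$.

Now fix $e\in E$, and let $\phi$ contain no vertex of $e$. We show by induction on $\phi$ that $(\emptyset,j)$ and $(e,j)$ agree on $\phi$ for all $j$, and that $s$ and $t$ agree on $\phi$. The cases $\ttrue$, $\neg$ and $\wedge$ are immediate. Let $\phi=\dia{b}\psi$, so that $b\notin e$.
\begin{itemize}
\item Either neither of $(\emptyset,j)$ and $(e,j)$ has a $b$-derivative, or their only $b$-derivatives are $(\emptyset,j-1)$ and $(e,j-1)$, which agree on $\psi$.
\item The states $s$ and $t$ have the same $b$-derivatives, except that for $b=a$ the state $s$ also has $(\emptyset,k)$. This state agrees on $\psi$ with their common $a$-derivative $(e,k)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:equiv}
For the LTS $L_{G,k}$ the following are equivalent.
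\begin{enumerate}
\item $G$ has a cover with at most $k$ vertices.
\item A trace-formula distinguishes $s$ and $t$.
\item A formula of size at most $k+1$ distinguishes $s$ and $t$.
\item A shared formula of size at most $k+1$ distinguishes $s$ and $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1\Rightarrow2)$ Let $\{v_1,\dots,v_r\}$ be a cover with $r\le k$. Then $\dia{a}\dia{v_1}\cdots\dia{v_r}\ttrue$ holds in $s$, through the chain of $\emptyset$. It fails in $t$, because the chain of each edge refuses some $v_i$.

$(2\Rightarrow3)$ A distinguishing trace-formula holds in some state, and no path has more than $k+1$ transitions.

$(3\Rightarrow4)$ A syntax tree is a shared formula of the same size.

$(4\Rightarrow1)$ The formula contains at most $k+1$ different actions. By Lemma~\ref{lem:key}, one of them is $a$ and the others form a cover.
\end{proof}

We can now prove the main theorem, which is Theorem~22 and Corollary~23 of~\cite{MG}, together with their remark on sharing.

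\begin{theorem}\label{thm:main}
TRACE-DIST is NP-complete, and MIN-DIST and SHARED-DIST are NP-hard. This holds already for acyclic LTSs in which only $s$ and $t$ are non-deterministic.
\end{theorem}
\begin{proof}
\textit{TRACE-DIST} is in NP: guess a trace-formula of size at most $|S|$ and evaluate it.

For hardness, map $(G,k)$ to $L_{G,k}$ with the states $s,t$ and the bound $l=k+1$. This takes polynomial time, since $k\le|V|$. The result is a valid input, because $\dia{a}\bigwedge_{v\in V}\dia{v}\ttrue$ holds in $s$ and fails in $t$, so these states are not bisimilar. The formulas in items 2--4 of Lemma~\ref{lem:equiv} have observation-depth at most $k+1\le|S|$. Hence, by that lemma, each of the three problems has the answer yes iff $G$ has a cover with at most $k$ vertices.
\end{proof}

Lemma~\ref{lem:equiv} also covers the other measures of minimality mentioned in~\cite{MG}. Item~2 says that some distinguishing formula has no Boolean connectives. Item~2 implies, and item~3 follows from, the existence of a distinguishing formula with at most $k+2$ symbols, since at least one symbol is $\ttrue$. Minimising either of these numbers is therefore NP-hard too.

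\subsection{Shallow systems \& approximation}
Long chains were only needed to obtain a trace. Chains of length one give a further consequence of Lemma~\ref{lem:key}.

\begin{corollary}\label{cor:shallow}
On LTSs whose paths have at most two transitions, MIN-DIST and SHARED-DIST are NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, on all such LTSs, a distinguishing formula whose size is within a constant factor of the minimum, with or without sharing.
\end{corollary}
\begin{proof}
Assume $E\neq\emptyset$, and let $H$ be a smallest cover. In $L_{G,1}$ the formula $\dia{a}\bigwedge_{v\in H}\dia{v}\ttrue$ distinguishes $s$ and $t$. By Lemma~\ref{lem:key} its size $|H|+1$ is minimal, also among shared formulas. This gives NP-hardness. By the same lemma, a distinguishing formula of size at most $c(|H|+1)$ exhibits a cover with at most $2c|H|$ vertices. For edges of arbitrary size, finding a smallest cover is the set cover problem in dual form, which is NP-hard to approximate within any constant factor~\cite{DS}.
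\end{proof}

\section{Efficient algorithms}\label{sec:alg}
Martens and Groote also show that the two depth metrics can be minimised, lexicographically, in polynomial time. They use a bounded form of nested similarity and partition refinement. For the polynomial bound alone it is enough to tabulate a strongest formula for every state and every pair of depths. These are characteristic formulas in the tradition of Graf and Sifakis~\cite{GS}; see~\cite{AI} for nested similarity. Unlike~\cite{MG}, we make no attempt to keep the output small in practice.

\begin{definition}
Fix an LTS $(S,\Act,\to)$. By induction on $i+m$, let $\chi_i^m(u)$ be the conjunction of those formulas in the following list that hold in the state $u$:
\[
\dia{b}\chi_{i-1}^{m}(w)\quad(\text{if } i>0),\qquad \neg\chi_i^{m-1}(w)\quad(\text{if } m>0),\qquad\text{for } b\in\Act,\ w\in S.
\]
\end{definition}
By construction, $\chi_i^m(u)$ lies in $\F_i^m$ and holds in $u$.

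\begin{lemma}\label{lem:strongest}
If $\phi\in\F_i^m$ holds in $u$, then $\phi$ holds in every state that satisfies $\chi_i^m(u)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $i$, $m$ and $u$. The cases $\ttrue$ and $\wedge$ are immediate. If $\phi=\dia{b}\psi$, take a $b$-derivative $w$ of $u$ that satisfies $\psi$. Then $\dia{b}\chi_{i-1}^m(w)$ is a conjunct of $\chi_i^m(u)$, and by induction every state satisfying it satisfies $\phi$. If $\phi=\neg\psi$, let $w$ be any state that satisfies $\psi$. As $u$ fails $\psi$, by induction it fails $\chi_i^{m-1}(w)$. So $\neg\chi_i^{m-1}(w)$ is a conjunct of $\chi_i^m(u)$, and $w$ fails this conjunct.
\end{proof}

The usual proof of the Hennessy-Milner theorem needs one negation per level, which bounds the table.

\begin{lemma}\label{lem:bound}
If a formula in $\F_i$ holds in $s$ and fails in $t$, then $\chi_i^i(s)$ fails in $t$.
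\end{lemma}
\begin{proof}
We use induction on $i$. The formula is a Boolean combination of formulas $\dia{b}\psi\in\F_i$, and one of these distinguishes $s$ and $t$. In particular $i>0$. Say that it holds in $u$ and fails in $w$, where $\{u,w\}=\{s,t\}$, and let $u'$ be a $b$-derivative of $u$ that satisfies $\psi$. Every $b$-derivative of $w$ fails $\psi$, and so by induction fails $\chi_{i-1}^{i-1}(u')$. Hence $\dia{b}\chi_{i-1}^{i-1}(u')$ or its negation holds in $s$ and fails in $t$. Both lie in $\F_i^i$, so Lemma~\ref{lem:strongest} applies.
\end{proof}

\begin{theorem}\label{thm:depth}
Given non-bisimilar states $s$ and $t$, one can compute in polynomial time a shared distinguishing formula that has minimal observation-depth and, subject to that, minimal negation-depth.
\end{theorem}
\begin{proof}
Run through the pairs $(i,m)\in[0,|S|]^2$ in lexicographic order. For each pair, build all $\chi_i^m(u)$ with sharing, and compute the states satisfying them. Each has at most $(|\Act|+1)|S|$ conjuncts, so this takes polynomial time. Return the first $\chi_i^m(s)$ or $\chi_i^m(t)$ that distinguishes $s$ and $t$.

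Let $(i,m)$ be the lexicographically least pair of depths of a distinguishing formula. Fact~\ref{fact:hm} gives $i\le|S|$, and Lemma~\ref{lem:bound} gives $m\le i$. By Lemma~\ref{lem:strongest}, the search stops at $(i,m)$ at the latest. The depths of the returned formula are thus lexicographically at most $(i,m)$, and hence equal to it.
\end{proof}

\begin{corollary}
SHARED-DIST is NP-complete.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} only membership remains. If $l$ is at least the size of the formula from Theorem~\ref{thm:depth}, the answer is yes. Otherwise $l$ is polynomially bounded, and it suffices to bound the number of Boolean nodes in a witness.

The witness itself, and the argument of each of its modalities, is a Boolean combination of at most $l$ modal nodes. Replace each such combination by a disjunction, written with $\neg$ and $\wedge$, that has one term for every state satisfying the combination. The term lists which of these modal nodes hold in that state and which fail. This preserves the satisfying states, and increases neither size nor observation-depth. The result has $O((l+1)^2|S|)$ nodes, so it can be guessed and checked in polynomial time.
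\end{proof}

\section{Conclusions \& Future work}
Minimal distinguishing formulas are hard to compute because it is already hard to choose the actions that they mention. This one observation gives the NP-hardness theorem of Martens and Groote for traces, formulas and shared formulas, and rules out constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$.

Our argument, like the reduction stated in~\cite{MG}, uses a set of actions that grows with the input. It would be interesting to know how well the minimal shared size can be approximated when the set of actions is fixed.

\begin{thebibliography}{99}
\bibitem{AI}
L.~Aceto and A.~Ing\'olfsd\'ottir.
Characteristic formulae for relations with nested fixed points.
arXiv:1202.3497, 2012.

\bibitem{Cleaveland}
R.~Cleaveland.
On automatically explaining bisimulation inequivalence.
In \emph{CAV 1990}, LNCS 531, pages 364--372. Springer.

\bibitem{DS}
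I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \emph{STOC 2014}, pages 624--633. ACM.

\bibitem{FJV}
M.~Funk, J.~C.~Jung and T.~Voellmer.
SAT-based bounded fitting for the description logic $\mathcal{ALC}$.
arXiv:2507.21752, 2025.

\bibitem{GS}
S.~Graf and J.~Sifakis.
A modal characterization of observational congruence on finite terms of CCS.
\emph{Information and Control}, 68:125--145, 1986.

\bibitem{HM}
M.~Hennessy and R.~Milner.
Algebraic laws for nondeterminism and concurrency.
\emph{Journal of the ACM}, 32(1):137--161, 1985.

\bibitem{Karp}
R.~M.~Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{MG}
J.~Martens and J.~F.~Groote.
Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable.
In \emph{CONCUR 2023}, LIPIcs 279, pages 32:1--32:17. Numbering follows arXiv:2307.05265.

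\bibitem{MFL}
C.~Mascle, N.~Fijalkow and G.~Lagarde.
Learning temporal formulas from examples is hard.
arXiv:2312.16336.
\end{thebibliography}

\end{document}
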